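# Horizon-free logarithmic stability of subgradients in nonconvex dynamic programming with stable dynamics and random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete optimal control problems with exponentially stable linear dynamics, compact control sets, and nonconvex costs whose gradients in the state and the parameter are bounded and Lipschitz. The parameters are random and may be dependent; their conditional densities are bounded and have exponential tails. We prove that the adjoint formula, evaluated along any control that is optimal to within $\varepsilon$ per stage, gives the gradient of the value function up to an expected mean square error $C/\log(1/\varepsilon)$. The constant depends neither on the horizon nor on the dimensions of the state and the control. No second-order condition and no regularity of the solution map is needed. No power rate holds uniformly in this class: we construct problems with error at least $c(\log(1/\varepsilon))^{-3/2}$ and, with independent parameters and growing state dimension, at least $c(\log(1/\varepsilon))^{-2}$.

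**Key words:** Dynamic programming, value functions, Fréchet subgradients, near-optimal controls, random parameters, forecast horizons.

## 1 Introduction

We study the problem of choosing $u=(u_0,\dots,u_{N-1})$ to minimize

$$\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N) \tag{1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad u_k\in\Omega_k,\qquad k=0,\dots,N-1. \tag{2}$$

Here

- $x_k$ is the state, an element of a Euclidean space $X_k$, and $x_0$ is given;
- $\Omega_k$ is a nonempty compact subset of a Euclidean space, possibly finite;
- $w_k\in\mathbb R^m$ is a random parameter.

An example is inventory control with demand $w_k$ and with the stock after ordering taken as the control. Then $x_{k+1}=u_k-w_k$ and $h_k=c(u_k-x_k)+H(u_k-w_k)$, and economies of scale make the ordering cost $c$ nonconvex.

Write $\Omega=\prod_k\Omega_k$ and $W=(\mathbb R^m)^N$. Let $f(u,w)$ be the cost (1) after the states are eliminated, let $V(w)=\min_{u\in\Omega}f(u,w)$, and let $S(w)$ be the set of minimizers. As in [15], the minimization is carried out for each $w$ separately. Any control $u$, optimal or not, determines a vector $p(u,w)\in W$ through the adjoint recursion along its trajectory:

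$$z_N^*=\nabla h_N,\qquad z_k^*=\nabla_xh_k+A_k^*z_{k+1}^*,\qquad p_k(u,w)=\nabla_wh_k+T_k^*z_{k+1}^*. \tag{3}$$

Kien, Liou, Wong and Yao [15], building on [17], showed under regularity assumptions that every Fréchet subgradient of $V$ is given by (3) along an optimal control. They proved the converse when the solution map has an upper Lipschitzian selection. Further formulas appear in [6], [8] and [21]. These results concern a fixed horizon and exact minimizers. In a long nonconvex problem one usually has only a control with a small loss per stage, or the solution of a truncated problem. Seeger [19] treated approximate solutions in the convex case. We ask whether (3) still gives approximately the right vector without convexity, with an error independent of $N$.

The horizon-independent results known to us need some nondegeneracy. Exponential decay of sensitivity holds near a local solution under uniform second-order conditions [18], [20], and near a hyperbolic steady extremal [12]. For global minimizers, exponential forgetting is known for mechanical Lagrangians on a torus with independent random potentials whose basis functions embed the torus [13], [14].

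Closeness of all near-optimal solutions of a random problem is called asymptotic essential uniqueness by Aldous [2]. A quantitative form was proved for one dynamic program in [3] and conjectured there to hold widely. For general disordered systems, Aizenman and Wehr [1] showed that boundary conditions do not affect the *spatial average* of the quantity conjugate to the noise in dimension at most two. Dario, Harel and Peled [9] obtained a rate in the plane and conjectured a version with absolute values inside the average. Our estimate is of this stronger type, in one dimension and for minimizers. It does not address their planar conjecture.

We now fix notation. Intervals are nonempty sets of consecutive integers in $[0,N)$. For $g\in W$, $\|g\|$ is the Euclidean norm and

$$|g|_I=\Big(\frac1{|I|}\sum_{k\in I}|g_k|^2\Big)^{1/2}$$

is the root mean square on an interval $I$. We write $\widehat\partial$, $\widehat\partial^+$ and $\partial^C$ for the Fréchet, upper Fréchet and Clarke subdifferentials, and $\nabla_k$ for the gradient in $w_k$. The assumptions involve constants $M,\kappa\ge1$ and $\lambda\in(0,1)$.

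**(H1)** $\|A_{j-1}\cdots A_k\|\le M\lambda^{j-k}$ for $k<j$, $\|T_k\|\le M$, and $\operatorname{diam}(B_k\Omega_k)\le M$.

**(H2)** Each $h_k$ is differentiable in $(x,w)$. The function and this gradient are continuous in all variables, and the gradient is bounded by $M$ and $M$-Lipschitz in $(x,w)$. The same holds for $h_N$ in the variable $x$.

**(H3)** For each $k$, the conditional law of $w_k$ given $(w_j)_{j\ne k}$ has a density bounded by $\kappa e^{-|y-\bar y|/\kappa}$, $y\in\mathbb R^m$. The centre $\bar y$ may depend on $k$ and on $(w_j)_{j\ne k}$.

Condition (H3) covers independent parameters with uniformly bounded densities and supports. It also covers Gaussian sequences whose conditional covariances are uniformly bounded and uniformly positive definite.

**Theorem 1.1** *Assume (H1)–(H3). Almost surely $V$ is differentiable at $w$, and $\widehat\partial V(w)=\{p(\bar u,w)\}$ for every $\bar u\in S(w)$. There is $C=C(M,\lambda,\kappa,m)$ such that, for every horizon $N$, every interval $I$ and every $\varepsilon\in(0,1)$,*

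$$\mathbb E\,\max\Big\{|p(u,w)-\nabla V(w)|_I^2\ :\ u\in\Omega,\ f(u,w)\le V(w)+\varepsilon|I|\Big\}\le\frac{C}{\log(1/\varepsilon)}. \tag{4}$$

The first assertion is classical, and the new statement is (4). The maximum is inside the expectation, so the control may be produced by any method and may depend on all of $w$. The near-optimal controls themselves need not be close to each other (Example 3.1).

**Corollary 1.1** *Assume (H1)–(H3). The following hold with $C=C(M,\lambda,\kappa,m)$.*

*(a) For $\varepsilon\in(0,1)$,*

$$\mathbb E\,\max\Big\{\tfrac1N\|w^*-\nabla V(w)\|^2\ :\ w^*\in\partial^CV(\hat w),\ \|\hat w-w\|\le\varepsilon\sqrt N\Big\}\le\frac C{\log(1/\varepsilon)}.$$

*(b) Let $2\le L\le N$, and let $V_L$ be the value function of the problem truncated at stage $L$, with any terminal cost satisfying (H2). Then*

$$\frac1L\sum_{k<L}\mathbb E\,|\nabla_kV_L-\nabla_kV|^2\le\frac C{\log L}.$$

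When $V$ is convex, the left side of (4) with $I=[0,N)$ is $O(\varepsilon)$ (Remark 2.1). In the nonconvex class a logarithmic rate cannot be avoided.

**Theorem 1.2** *There are absolute constants $M,\kappa,c>0$ with the following property. For every sufficiently large $N=2^K$ there are two problems, differing only in the terminal cost and satisfying (H1)–(H3) with $m=1$ and $\lambda=1/2$, whose value functions satisfy*

$$\frac1N\,\mathbb E\,\|\nabla V-\nabla V'\|^2\ge\frac c{(\log N)^{\gamma}}. \tag{5}$$

*Every solution $u$ of the second problem satisfies $f(u,w)\le V(w)+2$ in the first. One can arrange either of the following:*

*(a) $\gamma=3/2$, with scalar states, $\Omega_k=\{-1,1\}$ and dependent parameters;*

*(b) $\gamma=2$, with independent parameters uniform on $[0,1]$ and $\dim X_k=O(\log^2N)$.*

Taking $\varepsilon=2/N$, we see that the best power of the logarithm in (4) lies between $1$ and $3/2$. For independent parameters it lies between $1$ and $2$. We do not determine it, and we leave open whether a power of $\varepsilon$ holds for independent parameters in a fixed state dimension.

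The idea behind (4) is as follows. Suppose that two near-optimal controls have different adjoint vectors along a long interval. One can switch from one control to the other at any stage for a bounded cost. Minimizing over two distant sets of switching stages gives two functions of $w$ with different gradients, and such functions rarely have nearly equal values. Each tripling of the set of switching stages therefore lowers the minimum by an amount comparable to the squared discrepancy. There are about $\log N$ triplings, and the total gain is bounded. The comparison of a bounded switching cost with random fluctuations is the Imry–Ma principle used in [1] and [9].

Section 2 carries out this argument for an abstract problem. Sections 3 and 4 prove the results stated above.

## 2 An estimate for an abstract parametric problem

In this section $\Omega=\Omega_0\times\dots\times\Omega_{N-1}$ is a product of nonempty compact metric spaces. The function $f:\Omega\times W\to\mathbb R$ and its gradient $p=\nabla_wf$ are continuous. Put

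$$\mu(w)=\min_{u\in\Omega}f(u,w),\qquad e(u,w)=f(u,w)-\mu(w),$$

and let $S(w)$ be the solution set. For two sequences, $u\oplus_kv$ is the sequence equal to $u$ before stage $k$ and to $v$ from stage $k$ on. We omit the argument $w$ when it is fixed. Assume that for all $u,v,w,w'$ and $k$:

**(A1)** $|p_k(u,w)|\le1$ and $\|p(u,w)-p(u,w')\|\le\|w-w'\|$;

**(A2)** $f(u\oplus_kv)+f(v\oplus_ku)\le f(u)+f(v)+1$ and $\|p(u\oplus_kv)-p(u)\oplus_kp(v)\|\le1$.

A *model* consists of such a function and a random $w$ satisfying (H3). In this section the positive constants $C,c$ depend only on $\kappa$ and $m$.

A function $g$ is *$a$-semiconcave* if $g-\frac a2\|\cdot\|^2$ is concave. Call $g$ *admissible* if it is 2-semiconcave and 2-Lipschitz in each variable $w_k$. A finite-valued infimum of admissible functions is admissible. The function $\mu$ is 1-semiconcave and 1-Lipschitz in each variable, and the formula for marginal functions [7, Chapter 3] gives

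$$\widehat\partial^+\mu(w)=\partial^C\mu(w)=\operatorname{conv}\{p(u,w):u\in S(w)\}. \tag{6}$$

By (H3), the law of $w_k$ given $w_0,\dots,w_{k-1}$ is absolutely continuous, and hence so is the law of $w$. Each Lipschitz function is therefore almost surely differentiable at $w$. In particular, almost surely $\nabla\mu(w)=p(\bar u,w)$ for all $\bar u\in S(w)$.

**Theorem 2.1** *For every model, every interval $I$ and every $\varepsilon\in(0,1)$,*

$$\mathbb E\,\max\big\{|p(u,w)-\nabla\mu(w)|_I^2:\ e(u,w)\le\varepsilon|I|\big\}\le\frac C{\log(1/\varepsilon)}.$$

The proof uses five lemmas. Define

$$S_3(w)=\{u:e(u,w)\le3\},\qquad D_I(w)=\max_{u,v\in S_3(w)}|p(u,w)-p(v,w)|_I^2 .$$

The function $D_I$ is upper semicontinuous and bounded by 4. The first lemma reduces an arbitrary tolerance to the tolerance 3.

**Lemma 2.1** *Fix $w$, $u\in\Omega$, $\bar u\in S(w)$, and a partition of $[0,N)$ into intervals. All but at most $e(u,w)$ of these intervals $Q$ satisfy*

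$$|p(u)-p(\bar u)|_Q\le D_Q^{1/2}+2|Q|^{-1/2}.$$

*Proof.* Put $G(k)=e(u\oplus_k\bar u)\ge0$, so that $G(N)=e(u)$. For $Q=[a,b)$ put $u^Q=\bar u\oplus_a(u\oplus_b\bar u)$. Applying (A2) at stage $a$ to $u\oplus_b\bar u$ and $\bar u$ gives

$$0\le e(u^Q)\le G(b)-G(a)+1 .$$

Thus $G$ decreases by at most 1 across any interval, and it increases by more than 2 across an interval with $e(u^Q)>3$. Suppose that $j$ intervals of the partition have $e(u^Q)>3$. Summing over them and over the gaps that follow them gives $e(u)\ge2j-j=j$.

For every other interval, $u^Q\in S_3(w)$. Two applications of (A2) give $|p(u^Q)-p(u)|_Q\le2|Q|^{-1/2}$, and the assertion follows. $\square$

The next lemma is a continuous relative of the isolation lemmas of smoothed analysis [5].

**Lemma 2.2** *Let $g,\tilde g$ be admissible, and let $Y:W\to(0,1]$ be such that $\log Y$ is $\frac1{2\kappa}$-Lipschitz in each variable. There is $C_0=C_0(\kappa,m)\ge1$ such that, for all $k$ and $t>0$,*

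$$\mathbb E\big[Y\,\mathbf 1_{\{|g-\tilde g|\le t\}}\,|\nabla_kg-\nabla_k\tilde g|^2\big]\le C_0\,t\,\mathbb EY .$$

*Proof.* Condition on $(w_j)_{j\ne k}$ and regard all functions as functions of $y=w_k$. Let $\Delta$ be the restriction of $g-\tilde g$ to a unit segment parallel to a coordinate axis. On this segment the derivative of an admissible function is bounded by 2 and has variation at most 8. So $|\Delta'|\le4$ and $\Delta'$ has variation at most 16. Let $\psi$ be the projection of $\mathbb R$ onto $[-t,t]$. Integration by parts gives

$$\int\mathbf 1_{\{|\Delta|\le t\}}(\Delta')^2=\int(\psi\circ\Delta)'\,\Delta'\le(4+4+16)\,t .$$

Hence the integral of $\mathbf 1_{\{|g-\tilde g|\le t\}}|\nabla_kg-\nabla_k\tilde g|^2$ over a unit cube with sides parallel to the axes is at most $24mt$.

Let $\rho$ be the conditional density. Then $\rho(y)Y(y)\le\kappa Y(\bar y)e^{-|y-\bar y|/(2\kappa)}$. Summing over unit cubes bounds the conditional expectation on the left by $CtY(\bar y)$. By Jensen's inequality,

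$$\int\rho Y\ge Y(\bar y)\int\rho\, e^{-|y-\bar y|/(2\kappa)}\ge Y(\bar y)\Big(\int\rho\, e^{|y-\bar y|/(2\kappa)}\Big)^{-1}\ge cY(\bar y).$$

Combining the two bounds and taking expectations proves the lemma. $\square$

In the next two lemmas $J_0$ is an interval of length $3^Kd$, where $K,d\ge1$ are integers. It is divided into $3^K$ *cells* of length $d$, whose left endpoints are called *nodes*.

**Lemma 2.3** *Let $0<\eta\le1$. For each node $k$ let $g_k$ be admissible, with $\mu\le g_k\le\mu+K$. Suppose that almost surely, for all nodes $k<k'$,*

$$\max(g_k,g_{k'})<\mu+K\quad\Longrightarrow\quad|\nabla g_k-\nabla g_{k'}|_{[k,k')}\ge\eta. \tag{7}$$

*Then $3^{-K}\sum_k\mathbb P(g_k\le\mu+5)\le Ce^{-c\eta^2K}$.*

*Proof.* Trisect $J_0$ repeatedly until the cells are reached. For each resulting interval $J$ put

$$g_J=\min_{\text{nodes }k\in J}g_k,\qquad Y_J=e^{-\alpha(g_J-\mu)},\qquad\alpha=\frac1{6\kappa}.$$

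Each $g_J$ is admissible, and each $Y_J$ is a weight allowed in Lemma 2.2. Almost surely all the $g_J$ are differentiable at $w$. Then $\nabla g_J(w)=\nabla g_k(w)$ for any node $k$ attaining the minimum.

Let $J$ have thirds $J_1,J_2,J_3$, in this order. Put

$$t=\frac{\eta^2}{6C_0},\qquad\tau=e^{-\alpha(K-1)},\qquad E=\{\max(g_{J_1},g_{J_3})\le g_J+t\}.$$

On $E$ we have $|g_{J_1}-g_{J_3}|\le t$. If moreover $Y_J>\tau$, then $g_{J_1}$ and $g_{J_3}$ are less than $\mu+K$. They are attained at nodes at distance at least $|J|/3$, so (7) gives $|\nabla g_{J_1}-\nabla g_{J_3}|_J^2\ge\eta^2/3$. Averaging Lemma 2.2 over the stages in $J$, we obtain

$$\mathbb E[Y_J\mathbf 1_E]\le\frac{3C_0t}{\eta^2}\,\mathbb EY_J+\tau=\tfrac12\mathbb EY_J+\tau .$$

We always have $Y_{J_i}\le Y_J$. Outside $E$, one of $Y_{J_1},Y_{J_3}$ is at most $e^{-\alpha t}Y_J$. With $\beta=(1-e^{-\alpha t})/6\ge c\eta^2$, it follows that

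$$\frac13\sum_{i=1}^3\mathbb EY_{J_i}\le\mathbb EY_J-2\beta\,\mathbb E[Y_J\mathbf 1_{E^c}]\le(1-\beta)\,\mathbb EY_J+2\beta\tau .$$

Iterating $K$ times from $Y_{J_0}\le1$ gives

$$3^{-K}\sum_k\mathbb E\,e^{-\alpha(g_k-\mu)}\le(1-\beta)^K+2\tau .$$

Markov's inequality completes the proof. $\square$

To obtain (7), we distinguish the two sides of a switch by their distances from a reference vector. Let $r:W\to W$ be a map, $s\ge0$ and $0<\eta\le1$. For a node $k$ and a triple $(u,v,w)$ consider the conditions

$$\begin{aligned}
\big|\tfrac12(p(u,w)+p(v,w))-r(w)\big|_I&\le s&&\text{for every union of cells }I=[k',k),\\
|p(u,w)-r(w)|_I&\ge s+2\eta&&\text{for every union of cells }I=[k,k').
\end{aligned} \tag{8}$$

Call $k$ an *$(s,\eta)$-jump* at $w$ if (8) holds for some $u,v\in S_3(w)$. For continuous $r$, this defines a closed set of parameters $w$.

**Lemma 2.4** *Suppose that $r$ is $\Lambda$-Lipschitz, $\Lambda\ge1$, and $\eta\sqrt d\ge4\Lambda(K+2)$. Then the expected proportion of $(s,\eta)$-jumps among the nodes is at most $Ce^{-c\eta^2K}$.*

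*Proof.* Let $Z_k$ be the closed set of all triples $(u,v,\hat w)\in\Omega\times\Omega\times W$ satisfying (8), with no optimality requirement. Put $\Theta(y)=\sqrt{1+\|y\|^2}-1$ and

$$g_k(w)=\min\Big\{\mu(w)+K,\ \inf_{(u,v,\hat w)\in Z_k}\Big[\tfrac12f(u,w)+\tfrac12f(v\oplus_ku,w)+\Theta(w-\hat w)\Big]\Big\},$$

with $\inf\emptyset=+\infty$. Since $\Theta$ is nonnegative, 1-Lipschitz and 1-semiconcave, $g_k$ is admissible and $\mu\le g_k\le\mu+K$. If $k$ is a jump at $w$, take $\hat w=w$. Then (A2) gives $e(v\oplus_ku)\le7$, so $g_k(w)\le\mu(w)+5$. By Lemma 2.3 it remains to verify (7).

Let $g_k$ be differentiable at $w$, with $g_k(w)<\mu(w)+K$. The infimum is attained at a triple with $\|w-\hat w\|\le K+1$, and

$$\nabla g_k(w)=\tfrac12p(u,w)+\tfrac12p(v\oplus_ku,w)+\nabla\Theta(w-\hat w).$$

Put $q=\big(\tfrac12p(u,\hat w)+\tfrac12p(v,\hat w)\big)\oplus_kp(u,\hat w)$. By (A1) and (A2),

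$$\|(\nabla g_k(w)-r(w))-(q-r(\hat w))\|\le(K+1)+\tfrac12+1+\Lambda(K+1)\le\tfrac12\eta\sqrt d .$$

So the root mean square of $\nabla g_k(w)-r(w)$ is at most $s+\eta/2$ on every union of cells ending at $k$. It is at least $s+3\eta/2$ on every union of cells beginning at $k$. For $k<k'$, apply the lower bound to $g_k$ and the upper bound to $g_{k'}$, both on $[k,k')$. The triangle inequality gives (7). $\square$

The reference map is the gradient of a sup-convolution of $\mu$, as in [16].

**Lemma 2.5** *For $0<\delta\le1/2$ there is a $(3/\delta)$-Lipschitz map $r:W\to W$, with $|r_k|\le1$, such that $r(w)$ is a convex combination of vectors $p(u,w+\delta r(w))$ with $e(u,w)\le2\delta N$.*

*Proof.* The function $y\mapsto\mu(y)-\|y-w\|^2/(2\delta)$ is strongly concave. Let $y$ be its maximizer and put $r(w)=(y-w)/\delta$. Then $r(w)\in\widehat\partial^+\mu(y)$. By (6), $r(w)$ is a convex combination of vectors $p(u,y)$ with $u\in S(y)$. Thus $|r_k|\le1$, and these controls satisfy $e(u,w)\le2\sum_k|y_k-w_k|\le2\delta N$.

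Let $y',r'$ correspond to $w'$. Semiconcavity gives $\langle r-r',y-y'\rangle\le\|y-y'\|^2$. Since $y-y'=w-w'+\delta(r-r')$, we get $\|y-y'\|\le2\|w-w'\|$. Hence $\|r-r'\|\le3\|w-w'\|/\delta$. $\square$

*Proof of Theorem 2.1.* Given an interval $I$, condition on the parameters outside $I$. Absorb the controls outside $I$ into the control sets of its first and last stages. For almost every value of the conditioning variables this gives a model of horizon $|I|$, with the same $\mu$, $e$ and $D_I$. We may therefore always assume that the interval under study is the whole horizon.

Let $\sigma_n$ be the supremum of $(\mathbb ED_I^2)^{1/2}$ over all models and all intervals of length $3^n$. Steps 1–3 prove that

$$\sigma_{6n}\le\frac{\sigma_n}{12}+\frac Cn\qquad(n\ge1). \tag{9}$$

Since $\sigma_{6n}\le4$, we may take $n$ large. Put $\ell=3^n$, $N=\ell^6$ and $D=D_{[0,N)}$. Let $r$ be given by Lemma 2.5 with $\delta=\ell^{-2}$, so that it is $3\ell^2$-Lipschitz.

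*Step 1 (Distance to the reference).* Partition $[0,N)$ into intervals $Q$ of length $\ell$. Put

$$|||g|||=\big(\operatorname{avg}_Q|g|_Q^4\big)^{1/4},\qquad\bar D=\big(\operatorname{avg}_QD_Q^2\big)^{1/2}.$$

The first expression is a norm on $W$. Fix $w$ and $\bar u\in S(w)$. If $e(u,w)\le2\delta N$, the proportion of exceptional intervals in Lemma 2.1 is at most $2/\ell$. Therefore

$$|||p(u,w)-p(\bar u,w)|||\le\bar D^{1/2}+C\ell^{-1/4}.$$

The vector $g=p(u,w+\delta r(w))-p(u,w)$ has $|g_k|\le2$ and $\|g\|^2\le\delta^2N$, so $|||g|||^4\le4\delta^2$. Lemma 2.5 now gives $|||r(w)-p(\bar u,w)|||\le\bar D^{1/2}+C\ell^{-1/4}$. For $u\in S_3(w)$ we have $|||p(u)-p(\bar u)|||\le\bar D^{1/2}$ by definition. Consequently

$$|||q-r(w)|||^2\le\Xi:=8\bar D+C\ell^{-1/2}\qquad\text{for all }q\in\operatorname{conv}\{p(u):u\in S_3(w)\}. \tag{10}$$

Note that $(\mathbb E\,\Xi^2)^{1/2}\le8\sigma_n+C\ell^{-1/2}$.

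*Step 2 (Choice of a range of scales).* Put

$$\theta=\frac1{3072},\qquad R=\theta^{-2},\qquad K=\lfloor n/R\rfloor,\qquad d_j=3^{5n+jK}\quad(0\le j\le R).$$

With $w$ still fixed, choose $u,v\in S_3(w)$ attaining $D$, ordered so that $\|p(u)-r\|\ge\|p(v)-r\|$. Define functions on $[0,N)$ by

$$\phi^+(k)=|p_k(u)-r_k|^2,\qquad\phi^-(k)=\big|\tfrac12(p_k(u)+p_k(v))-r_k\big|^2 .$$

By the parallelogram identity, the mean of $\phi^+-\phi^-$ is at least $D/4$.

Let $\phi_j^\pm$ be obtained by averaging $\phi^\pm$ over consecutive blocks of length $d_j$. Let $\|\cdot\|_2$ refer to the uniform probability on $[0,N)$. By (10), $\|\phi_j^\pm\|_2\le\Xi$. For each sign, the differences $\phi_j^\pm-\phi_{j+1}^\pm$ are mutually orthogonal and their squared norms sum to at most $\Xi^2$. Hence some $j<R$ satisfies

$$\|\phi_j^+-\phi_{j+1}^+\|_2+\|\phi_j^--\phi_{j+1}^-\|_2\le2\theta\,\Xi. \tag{11}$$

Regard each block of length $d_{j+1}$ as an interval $J_0$ with cells of length $d_j$. For a node $k$ of such a block define:

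- $a_k$, the largest mean of $\phi^-$ over a union of cells $[k',k)$ of the block, with $a_k=0$ if there is none;
- $b_k$, the smallest mean of $\phi^+$ over a union of cells $[k,k')$ of the block.

On any of these intervals, the mean of $\phi^\pm$ equals $\phi_{j+1}^\pm(k)$ plus the mean of $\phi_j^\pm-\phi_{j+1}^\pm$. The one-sided Hardy–Littlewood maximal operator on sequences has $\ell^2$ norm at most 2 [11]. Applying it to the sequences of cell values and using (11), we get

$$\operatorname{avg}_k(b_k-a_k)\ge\frac D4-4\theta\,\Xi, \tag{12}$$

where the average is over the nodes of all blocks. Also $b_k\le\phi_j^+(k)\le4$, so $\operatorname{avg}_kb_k\le\Xi$.

*Step 3 (Counting the jumps).* For $i\ge0$ put $s_i=(1+\theta)^iK^{-1/2}$ and $\eta_i=\theta s_i/2$. Thus $s_i+2\eta_i=s_{i+1}$. For $j<R$ and $s_{i+1}\le2$, let $F_{ij}(w)$ be the proportion of multiples of $d_j$ in $[0,N)$ that are $(s_i,\eta_i)$-jumps in their block of length $d_{j+1}$.

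For these indices $\eta_i\le1$. For large $n$,

$$\eta_i\sqrt{d_j}\ge\frac{\theta\,\ell^{5/2}}{2\sqrt K}\ge12\ell^2(K+2),$$

so Lemma 2.4 gives

$$\mathbb EF_{ij}^2\le\mathbb EF_{ij}\le C\exp\big(-c(1+\theta)^{2i}\big). \tag{13}$$

Consider a node $k$ from Step 2. If $b_k<s_1^2$, then $b_k-a_k\le4/K$. Otherwise choose $i$ with $s_{i+1}^2\le b_k<s_{i+2}^2$. There are two cases.

- If $a_k>s_i^2$, then $b_k-a_k\le(1-(1+\theta)^{-4})b_k\le4\theta b_k$.
- If $a_k\le s_i^2$, then $k$ is an $(s_i,\eta_i)$-jump and $b_k-a_k\le16s_i^2$.

Together with (12), this yields for every $w$

$$\frac D4\le8\theta\,\Xi+\frac4K+16\sum_{j<R}\sum_is_i^2F_{ij}.$$

By (13) and Minkowski's inequality, the double sum has $L^2$ norm at most $C/K$. Hence

$$(\mathbb ED^2)^{1/2}\le256\,\theta\,\sigma_n+\frac Cn ,$$

which is (9).

*Step 4 (Conclusion).* By (9), $6n\sigma_{6n}\le\frac12n\sigma_n+C$. Thus $\sigma_n\le C/n$ whenever $n$ is a power of 6.

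The assertion is trivial for $\varepsilon>1/9$. Otherwise choose $n\in\{1,6,36,\dots\}$ with $3^n\le\varepsilon^{-1/2}<3^{6n}$, and put $\ell=3^n$. We may assume that $I=[0,N)$.

We may also assume that $\ell$ divides $N$. Indeed, place $\ell$ independent copies of the model one after another and add their costs. This preserves (A1), (A2) and (H3). The maximum in the theorem for the new model is at least the average of the maxima for the copies.

Partition the horizon into intervals $Q$ of length $\ell$. By Lemma 2.1, almost surely every $u$ with $e(u,w)\le\varepsilon N$ satisfies

$$\frac1N\|p(u,w)-\nabla\mu(w)\|^2\le2\operatorname{avg}_QD_Q+\frac8\ell+4\ell\varepsilon .$$

The right side does not depend on $u$. Its expectation is at most $C/n\le C/\log(1/\varepsilon)$. $\square$

**Remark 2.1** If $\mu$ is convex, then it is differentiable, and for all $y\in W$,

$$\langle\nabla\mu(w),y\rangle\le\mu(w+y)-\mu(w)\le e(u,w)+\langle p(u,w),y\rangle+\tfrac12\|y\|^2 .$$

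Hence $\|p(u,w)-\nabla\mu(w)\|^2\le2e(u,w)$ for every $w$. Neither randomness nor (A2) is needed in this case.

## 3 Proof of Theorem 1.1

We show that the cost of problem (1)–(2), divided by a constant, satisfies (A1) and (A2). In Steps 1 and 2, $C$ depends only on $M$ and $\lambda$. Put $\Phi_{jk}=A_{j-1}\cdots A_k$, with $\Phi_{kk}$ the identity.

*Step 1 (Verification of (A1)).* Equations (2) and (3) give

$$x_j=\Phi_{j0}x_0+\sum_{k<j}\Phi_{j,k+1}(B_ku_k+T_kw_k),\qquad z_k^*=\sum_{j=k}^N\Phi_{jk}^*\nabla_xh_j. \tag{14}$$

By the chain rule, the vector $p$ in (3) is $\nabla_wf$. By (H1) and (H2), $|z_k^*|\le C$ and $|p_k|\le C$. For fixed $u$ the map $w\mapsto(x,w)$ is affine, and Young's convolution inequality bounds the norm of its linear part by $C$. The sum (1) has an $M$-Lipschitz gradient in $(x,w)$. Therefore $p(u,\cdot)$ is $C$-Lipschitz.

*Step 2 (Verification of (A2)).* By (14) and (H1), any two controls satisfy

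$$|x_k(u)-x_k(v)|\le C. \tag{15}$$

Let $\tilde u=u\oplus_kv$. Its states agree with those of $u$ up to stage $k$. For $j\ge k$,

$$x_j(\tilde u)-x_j(v)=\Phi_{jk}(x_k(u)-x_k(v)).$$

So the stage costs and their gradients along $\tilde u$ agree with those along $u$ for $j<k$. For $j\ge k$ they differ from those along $v$ by at most $C\lambda^{j-k}$. Summing over $j$, and doing the same for $v\oplus_ku$, gives

$$f(u\oplus_kv)+f(v\oplus_ku)\le f(u)+f(v)+C .$$

By (14), $|z_j^*(\tilde u)-z_j^*(v)|\le C\lambda^{j-k}$ for $j\ge k$. For $j\le k$,

$$|z_j^*(\tilde u)-z_j^*(u)|=\big|\Phi_{kj}^*\big(z_k^*(\tilde u)-z_k^*(u)\big)\big|\le C\lambda^{k-j}.$$

Thus the $j$th component of $p(\tilde u)-p(u)\oplus_kp(v)$ has norm at most $C\lambda^{|j-k|}$, and the whole vector has norm at most $C$.

It follows that $f/C_1$ satisfies (A1) and (A2) for some $C_1=C_1(M,\lambda)\ge1$. Theorem 1.1 now follows from (6) and Theorem 2.1. $\square$

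*Proof of Corollary 1.1.* Both left sides are bounded by a constant, so we may take $\varepsilon$ small and $L$ large.

(a) Let $\|\hat w-w\|\le\varepsilon\sqrt N$ and $u\in S(\hat w)$. Step 1 gives

$$f(u,w)-V(w)\le C\varepsilon N,\qquad\|p(u,\hat w)-p(u,w)\|\le C\varepsilon\sqrt N .$$

By (6), every element of $\partial^CV(\hat w)$ is a convex combination of such vectors $p(u,\hat w)$. Apply (4) with $C\varepsilon$ in place of $\varepsilon$.

(b) Let $v$ solve the truncated problem, let $\bar u\in S(w)$, and put $u=v\oplus_L\bar u$. With the controls $\bar u_L,\dots,\bar u_{N-1}$ fixed, the cost from stage $L$ on is a $C$-Lipschitz function of $x_L$. So is the terminal cost of the truncated problem. The optimality of $v$ and (15) therefore give $f(u,w)\le V(w)+C$.

Before stage $L$, the adjoint states of the full problem along $u$ and of the truncated problem along $v$ obey the same recursion. Their values at stage $L$ are bounded. Hence almost surely $|p_k(u,w)-\nabla_kV_L|\le C\lambda^{L-k}$ for $k<L$. Apply (4) with $I=[0,L)$ and $\varepsilon=C/L$. $\square$

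**Example 3.1** Let $x_0=0$, $x_{k+1}=u_k\in\{-1,1\}$, and

$$h_k=u_k\sin w_k-x_ku_k,\qquad h_N=-x_N/2 .$$

For $w$ near $0$ the unique solution is $u\equiv1$. The solution map is locally constant, and $\nabla V(0)=(1,\dots,1)$. At $w=0$ the control $u\equiv-1$ costs only 1 more and has $p=(-1,\dots,-1)$. Thus an upper Lipschitzian selection does not give an estimate like (4) at a prescribed parameter.

If instead $h_k=-x_ku_k(2+\sin w_k)$, the same two controls are within 1 of the optimum for every $w$. They differ at every stage but have the same vector $p$. So (4) has no counterpart for controls under (H1)–(H3).

## 4 Proof of Theorem 1.2

Fix a smooth, odd, 1-periodic function $\varphi:\mathbb R\to[-1,1]$ that vanishes on $[-\frac14,\frac14]$ and equals 1 on some interval. In both constructions $x_0=0$, $x_{k+1}=u_k$ and $w_k\in[0,1]$. Put $y_k=\varphi(\nu w_k)$, where the integer $\nu$ is chosen below. The function $\nu^{-2}\varphi(\nu\,\cdot)$ has first and second derivatives bounded independently of $\nu$.

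In this section $I$ ranges over the dyadic subintervals of $[0,N)$, of lengths $1,2,\dots,N$. The left and right halves of $I$ are $I'$ and $I''$.

*Proof of (a).* The law of $w$ is modelled on the binary tree mechanism for private counting [10], whose Gaussian version has maximal error of order $\log^{3/2}N$; see also [4].

*Step 1 (The parameters).* Let $\nu=\lceil4K^{3/4}\rceil$ and $Y_I=\sum_{k\in I}y_k$. Give $w$ the density on $[0,1]^N$ proportional to

$$\exp\Big(-\frac1{2K}\sum_IY_I^2\Big).$$

The conditional density of $w_k$ is proportional to

$$\exp\Big(-R_ky_k-\frac{K+1}{2K}y_k^2\Big),\qquad R_k=\frac1K\sum_{I\ni k}(Y_I-y_k),$$

and $R_k$ does not depend on $w_k$. This expression lies between $e^{-|R_k|-1}$ and $e^{|R_k|}$. It is at least $e^{|R_k|-1}$ on one of the sets $\{y_k=1\}$, $\{y_k=-1\}$, which have a fixed positive measure. The normalized density therefore lies between $e^{-2|R_k|-1}$ and an absolute constant. In particular, (H3) holds.

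*Step 2 (Partial sums).* We use the Fourier argument for Gaussian domination. For $b=(b_I)$ put

$$Z(b)=\int_{[0,1]^N}e^{-|Y-b|^2/(2K)}\,dw .$$

Let $\xi_I$ be independent centred Gaussian variables of variance $1/K$. Since $\varphi$ is odd,

$$Z(b)=\mathbb E_\xi\Big[e^{-i\langle\xi,b\rangle}\prod_k\chi\Big(\sum_{I\ni k}\xi_I\Big)\Big],\qquad\chi(t)=\int_0^1\cos(t\varphi(s))\,ds .$$

Because $\varphi$ vanishes on half a period, $\chi\ge0$. Hence $Z(b)\le Z(0)$, and

$$\mathbb E\,e^{\langle a,Y\rangle}=e^{K|a|^2/2}\,\frac{Z(Ka)}{Z(0)}\le e^{K|a|^2/2}\qquad\text{for all }a. \tag{16}$$

Each sum $\sum_{k<j}y_k$ is a sum of at most $K$ distinct variables $Y_I$. By (16), it exceeds $2K^{3/2}$ in absolute value with probability at most $2e^{-2K}$. So there is an event $E$ of probability at least $1-2e^{-K}$ on which

$$\nu^{-2}\Big|\sum_{k\in J}y_k\Big|\le\frac14\qquad\text{for every interval }J. \tag{17}$$

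Inequality (16) also gives $\mathbb E\langle a,Y\rangle^2\le K|a|^2$, and hence $\mathbb E|R_k|\le4$. By Step 1 and Jensen's inequality,

$$\mathbb E\,\varphi'(\nu w_k)^2\ge e^{-9}\int_0^1(\varphi')^2. \tag{18}$$

*Step 3 (The control problems).* Take $\Omega_k=\{-1,1\}$ and

$$h_k=\nu^{-2}u_k\varphi(\nu w_k)-x_ku_k,\qquad h_N=-x_N/2,\qquad h_N'=x_N/2 .$$

Conditions (H1) and (H2) hold with absolute constants. Add $N-1$ to all total costs and consider the first problem on $E$. By (17):

- the control $u\equiv1$ costs at most $-1/4$;
- the control $u\equiv-1$ costs at least $1/4$;
- a control with $j\ge1$ sign changes costs at least $2j-(j+1)/4-1/2\ge1$.

Thus $u\equiv1$ solves the first problem. In the same way $u\equiv-1$ solves the second. Almost surely on $E$,

$$|\nabla_kV-\nabla_kV'|^2=4\nu^{-2}\varphi'(\nu w_k)^2 .$$

Since $\varphi'$ is bounded and $\mathbb P(E)\to1$, (18) gives (5) with $\gamma=3/2$. Finally, $|h_N-h_N'|\le1$ on reachable states, so every solution of the second problem is within 2 of the optimum in the first. $\square$

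*Proof of (b).* Now the $w_k$ are independent and uniform on $[0,1]$. Put $\nu=12K$, $G=20K$ and $L=2^{6K+1}$. We choose the costs at random, using the Gumbel-max identity at each level of the dyadic tree, and then fix one realization.

*Step 1 (A problem on the tree).* A *configuration* assigns a label $b_I\in\{1,\dots,L\}$ to each $I$ and a sign $s_k$ to each $k$. Write $o_I=(b_{I'},b_{I''})$ if $|I|\ge2$, and $o_I=s_k$ if $I=\{k\}$. For each $I$, each label $b$ and each possible value $o$ of $o_I$, take a standard exponential variable $\xi_I(b,o)$. These variables are independent of one another and of $w$. Put $g_I=\log\xi_I$, and define the energy

$$\mathcal E=\sum_Ig_I(b_I,o_I)+\sum_ks_ky_k .$$

Let $\mathcal E_I(b)$ be the minimum, given $b_I=b$, of the terms belonging to $I$ and its subintervals. Then

$$\mathcal E_I(b)=\min_o\,[g_I(b,o)+t_I(o)],$$

where $t_I(b',b'')=\mathcal E_{I'}(b')+\mathcal E_{I''}(b'')$ and $t_{\{k\}}(s)=sy_k$. Let $o_I(b)$ be the minimizer, with ties broken by a fixed order.

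The minimum of independent exponential variables is exponential, with the sum of their rates. The minimizing index is independent of the minimum and has probabilities proportional to the rates. Apply this from the leaves upwards. The variables

$$\zeta_I(b)=e^{\mathcal E_I(b)}\sum_oe^{-t_I(o)}$$

are then independent standard exponentials, independent of $w$. Given $w$ and all the $\zeta_I(b)$, the minimizers $o_I(b)$ are independent over all pairs $(I,b)$. For $|I|\ge2$ their law is $\pi_{I'}\otimes\pi_{I''}$, where $\pi_I(b)$ is proportional to $1/\zeta_I(b)$. For $I=\{k\}$ it is proportional to $e^{-sy_k}$.

*Step 2 (Different root labels give different signs).* Let $Z=\sum_{b\ge2}1/\zeta_I(b)$. Then

$$\mathbb E\sum_b\pi_I(b)^2=L\,\mathbb E\big(1+\zeta_I(1)Z\big)^{-2}\le L\,\mathbb EZ^{-1}.$$

The $i$th smallest of $L-1$ independent standard exponentials has mean at most $i/(L-i)$. The function $(\sum_i1/t_i)^{-1}$ is concave and increasing on the positive orthant. Jensen's inequality, applied to the order statistics, gives

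$$\mathbb E\sum_b\pi_I(b)^2\le L\Big(\sum_{i\le L/2}\frac{L-i}i\Big)^{-1}\le\frac2{\log(L/2)}\le\frac1{2K}.$$

Follow the minimizers downwards from the root labels 1 and 2. This gives two configurations, each of minimal energy for its root label, with signs $s_k$ and $s_k'$. If their labels differ at an interval, then their labels at a given half $I$ coincide with conditional probability $\sum_b\pi_I(b)^2$. There are $K$ steps from the root to a leaf. So, given $w$, the labels at $\{k\}$ differ with probability at least $1/2$.

When they differ, the two signs are independent and each value has probability at least $(1+e^2)^{-1}>1/9$. Thus $\mathbb P(s_k\ne s_k'\mid w)\ge1/18$.

There are at most $2NL^3=2^{19K+4}$ variables $g_I(b,o)$, and each exceeds $G$ in absolute value with probability at most $2e^{-G}$. The probability that any of them does so tends to zero. For large $K$ we may therefore fix their values so that $|g_I(b,o)|\le G$ throughout and

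$$\frac1N\sum_k\mathbb E_w\big[\varphi'(\nu w_k)^2\,\mathbf 1_{\{s_k\ne s_k'\}}\big]\ge\frac1{36}\int_0^1(\varphi')^2. \tag{19}$$

*Step 3 (The control problems).* A control $u_k$ consists of a sign $s_k$ and of labels for the $K+1$ dyadic intervals containing $k$. It has $2L^{K+1}=2^n$ possible values, where $n=O(K^2)$. By a volume comparison, the ball of radius 2 in $\mathbb R^n$ contains $2^n$ points at mutual distance at least 1. Identify $\Omega_k$ with these points.

Say that there is a *conflict* at $k\ge1$ if $u_{k-1}$ and $u_k$ give different labels to an interval containing both $k-1$ and $k$. Let $I$ be the dyadic interval whose right half begins at $k$, and put

$$c_k(u_{k-1},u_k)=g_I\big(b_I,(b_{I'},b_{I''})\big)+6KG\,\mathbf 1_{\{\text{conflict at }k\}}.$$

Here $b_{I'}$ is read from $u_{k-1}$, and $b_I,b_{I''}$ are read from $u_k$. With $c_0=0$, define

$$h_k=\nu^{-2}\big[c_k(x_k,u_k)+g_{\{k\}}(b_{\{k\}},s_k)+s_k\varphi(\nu w_k)\big].$$

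Let $h_N(x_N)$ equal $0$ if the root label in $x_N=u_{N-1}$ is 1, and $3G\nu^{-2}$ otherwise. Define $h_N'$ in the same way with the label 2.

The functions $\nu^{-2}c_k(\cdot,u_k)$, $h_N$ and $h_N'$ are bounded by 1 on a 1-separated set. Extend each such function $a$ to $\mathbb R^n$ by

$$x\mapsto\sum_va(v)\,(1-4|x-v|^2)_+^2 .$$

The summands have supports with disjoint interiors. The extension therefore has a bounded Lipschitz gradient, with constants independent of $n$. So (H1)–(H3) hold with absolute constants.

Controls without conflicts are exactly the configurations. Their running cost is $\nu^{-2}\mathcal E$. Given a control with $j\ge1$ conflicts, form a configuration by keeping its signs and reading each $b_I$ at the first point of $I$. A term $g_I$ can change only if $I$ contains both $k-1$ and $k$ for some conflict $k$. Thus at most $jK$ terms change, each by at most $2G$. The total cost falls by at least

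$$\nu^{-2}(6jKG-2jKG-3G)>0 .$$

Hence optimal controls have no conflicts.

Changing only the root label changes $\mathcal E$ by at most $2G$, which is less than the terminal charge $3G$. The two configurations of Step 2 therefore solve the first and the second problem, respectively. Almost surely,

$$|\nabla_kV-\nabla_kV'|^2=4\nu^{-2}\varphi'(\nu w_k)^2\,\mathbf 1_{\{s_k\ne s_k'\}},$$

and (19) gives (5) with $\gamma=2$. As in (a), $|h_N-h_N'|\le1$ on reachable states, which gives the remaining assertion. $\square$
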